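# Tight Dimension Penalties for Coordinate-wise Gradient Quantization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quantized SVRG and related methods round each gradient coordinate separately, and their guarantees ask for about $\log\sqrt d$ bits per coordinate in dimension $d$. We determine how much of this penalty can be removed. We consider smooth strongly convex minimization with one worker and a fixed condition number, as $d\to\infty$ and the accuracy $\varepsilon\ge d^{-1/10}$ tends to zero. The master chooses the query points, and messages are fixed-length coordinate-wise codes with a short header, so rotations and entropy coding are excluded.

To stay within a factor $3/2$ of the unquantized iteration count, $\Theta(\log d)$ bits per coordinate are necessary and sufficient with uniform grids, and $\Theta(\log\log d)$ with arbitrary scalar quantizers. At a fixed rate of at least three bits, the optimal slowdown is $\Theta(\log\log d)$ with equal bit allocation and $\Theta(\log\log^*d)$ with adaptively allocated uniform grids. With adaptively allocated arbitrary scalar quantizers it is $(1+o(1))\alpha(d)$, where $\alpha$ is the inverse Ackermann function. The lower bounds hold for all randomized algorithms in the model.

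## 1. Introduction

When a model is trained over a bandwidth-limited network, uploading gradients can cost more than computing them. The simplest compression rounds each coordinate and sends its index in a fixed number of bits. A grid that shrinks along the iterations then preserves linear convergence (Tsitsiklis and Luo, 1987; De Sa et al., 2018; Magnússon et al., 2020).

Ghadikolaei and Magnússon (2020) apply this idea to SVRG. Their quantization space has its own center, radius and number of bits in each coordinate. Their analysis uses equal allocation and needs $\log(\kappa\sqrt d)+O(1)$ bits per coordinate, where $\kappa$ is the condition number. They attribute the term $\log\sqrt d$ to the stochastic gradients, and their experiments succeed with far fewer bits. We ask how small this term can be made by using the full freedom of their quantization space, or by replacing its grids with arbitrary scalar quantizers.

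The dimension penalty is known to shrink or disappear when coordinates are coded jointly. The available tools are entropy coding (Alistarh et al., 2017), random rotation (Suresh et al., 2017; Mayekar and Tyagi, 2020) and vector quantization. The closest work is that of Lin et al. (2022). Their quantized gradient descent has contraction factor at most $\max\{\sigma,\rho_d2^{-R}\}$, where $\sigma$ is the unquantized factor and $R$ is the rate. Here $\rho_d=\sqrt d$ for uniform scalar grids and $\rho_d\to1$ for good vector quantizers. Their converse, $\max\{\sigma,2^{-R}\}$, does not depend on $d$. Other lower bounds count total bits (Alistarh and Korhonen, 2021; Kim, 2026) or fix a worst-case compressor (He et al., 2023). None of these converses separates scalar from vector quantization, and we know of no earlier one that does so for the convergence rate.

We prove matching bounds for four classes of coordinate-wise quantizers, in the regime described in the abstract. There are three conclusions.

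- Order $\log d$ bits are necessary for uniform grids to stay close to the optimal rate, even with deterministic gradients.
- With a constant number of bits, adaptive allocation reduces the slowdown enormously, but no coordinate-wise scheme makes it bounded.
- The penalty multiplies the whole iteration count. For arbitrary scalar quantizers, the optimal slowdown tends to each integer $k\ge2$ on an explicit range of rates.

Several ingredients have precedents. Geometric quantization levels appear in Ramezani-Kebrya et al. (2021), and tower-spaced ranges in Mayekar and Tyagi (2020). Similar round tradeoffs occur for range queries (Alon and Schieber, 1987) and sparse set disjointness (Sağlam and Tardos, 2013). Our hard distribution imitates the repeated averages of Argyros et al. (1998). Our hard function combines a geometric chain as in Drori and Taylor (2022), smoothing by infimal convolution (Guzmán and Nemirovski, 2015), and the idea of a wall function (Bubeck et al., 2019).

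Section 2 defines the model and Section 3 states the results. Section 4 discusses their scope and Section 5 concludes. The proofs are in the appendices.

*Notation:* $\|\cdot\|$ is the Euclidean norm and $\log$ has base 2. The $n$-fold iterate of a map $A$ is $A^{\circ n}$. Set
$$A_1(n)=2^n,\qquad A_{k+1}(n)=A_k^{\circ n}(1),\qquad \lambda_k(d)=\min\{n:A_k(n)\ge d\}.$$
Thus $\lambda_1(d)=\lceil\log d\rceil$ and $\lambda_2(d)=\log^*d$. Finally, $\alpha(d)=\min\{k:\lambda_k(d)\le3\}$.

## 2. System Model

### 2.1 Problem Statement and Algorithm Model

A master wants to minimize a function $f:\mathbb R^d\to\mathbb R$ held by a worker. The lower bounds also apply to the total number of messages from $N$ workers, since all of them may hold the same function.

**Assumption 1.** The function $f$ is $\mu$-strongly convex, its gradient is $L$-Lipschitz, $\kappa=L/\mu>1$, and its minimizer satisfies $\|w^\star\|\le1$.

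In each round the master picks a point $y$ and the worker computes $\nabla f(y)$. The worker then sends one of two kinds of message.

- An *exact message* is $\nabla f(y)$ itself.
- A *quantized message* starts with a header of $\lfloor\sqrt d\rfloor$ bits, which may be any function of the gradients computed so far. It continues with $Q_1(z_1),\dots,Q_d(z_d)$, where $z$ is a linear combination of those gradients.

The point, the kind of message, the combination and the maps $Q_i$ are arbitrary measurable functions of a shared random seed and the earlier messages. The last two may also depend on the current header. Computation and downlink transmission are free. At the end the master outputs a point $\hat w$.

### 2.2 Quantization

**Definition 2.** A *$b$-bit scalar quantizer* is a Borel map from $\mathbb R$ to $2^b$ symbols. It is *uniform* if it reports the position of its input among $2^b-1$ equally spaced thresholds, with ties broken in any fixed way.

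Let $Q_i$ use $b_i$ bits and let $R\ge1$ be an integer. The allocation is *equal* if all $b_i\le R$, and *adaptive* if only $\sum_ib_i\le Rd$ is required. This gives four classes of rate $R$, named UE, UA, SE and SA. The first letter means uniform or arbitrary scalar, and the second means equal or adaptive.

**Example 3.** The quantization space of Ghadikolaei and Magnússon (2020), with nearest-point rounding, belongs to UA. The case they analyze belongs to UE. Independent stochastic rounding with clipping, the rule in their experiments, is uniform once the seed is fixed.

Linear combinations cover gradient differences and error feedback, because an offset known to the master can be absorbed into $Q_i$. The header can carry a norm, a scale, or a short description of a codebook fitted to the current gradient.

Put $q_*=1-\kappa^{-1/2}$. This is the optimal contraction factor for $\|\hat w-w^\star\|$ with exact gradients (Van Scoy et al., 2018; Drori and Taylor, 2022). Let $T^*(d,\varepsilon)$ be the least number of quantized messages that, with no exact ones, gives $\|\hat w-w^\star\|\le\varepsilon$ with probability at least $1/2$ for every admissible $f$. The *slowdown* is
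$$S=T^*(d,\varepsilon)\,\frac{\ln(1/q_*)}{\ln(1/\varepsilon)}.$$

## 3. Main Results

The first proposition gives conditions under which $k+1$ quantized messages are worth no more than one exact gradient.

**Proposition 4.** *Fix $\kappa>1$ and $0<q<q_*$. There are $c\in(0,1)$ and $d_0$, depending only on $\kappa$ and $q$, with the following property. Let $d\ge d_0$, and suppose that the class, its rate $R$ and an integer $k\ge1$ satisfy one of these conditions:*

- *(a) the class is SA and $kR\le c\log\lambda_k(d)$;*
- *(b) the class is SE and $2^{kR}\le c\log d$;*
- *(c) the class is UA and $4^kR\le c\log^*d$;*
- *(d) the class is UA, $k=1$ and $R\le c\log d$.*

*Consider a randomized algorithm with at most $T$ quantized and $T_0$ exact messages. Let $n>T/(k+1)+T_0$ be an integer with $q^n\ge d^{-1/10}$. Then some $f$ satisfying Assumption 1 has*
$$\Pr\big(\|\hat w-w^\star\|\ge cq^n\big)\ge0.9 .$$

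A lower bound for a class also holds for its subclasses. The next proposition gives matching algorithms.

**Proposition 5.** *Fix $\kappa>1$ and $q_*<q<1$. There is an integer $C$, depending only on $\kappa$ and $q$, with the following property. For all $d>16$ and $n\ge1$, a deterministic algorithm achieves $\|\hat w-w^\star\|\le Cq^n$ with $kn$ quantized messages, no headers and no exact messages, in each of these cases:*

- *(a) the class is SA and $R\ge\log\lambda_k(d)+C$, where SE suffices if $k=1$;*
- *(a′) the class is SA, $R\ge3$ and $k=\alpha(d)+C$;*
- *(b) the class is UE, $R\ge1$ and $k=\lceil\log\log d\rceil+C$;*
- *(c) the class is UA, $R\ge2$ and $k=\lceil\log\log^*d\rceil+C$;*
- *(d) the class is UE, $k=1$ and $R\ge\log\sqrt d+C$.*

**Corollary 6.** *Fix $\kappa>1$, and let $d\to\infty$ and $\varepsilon\to0$ with $\varepsilon\ge d^{-1/10}$. Then the following hold, with constants depending on $\kappa$ and, in the last column, on $R$.*

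| Class | Least $R$ with $S\le3/2$ | $S$ at a fixed $R\ge3$ |
|---|---|---|
| UE | $\Theta(\log d)$ | $\Theta(\log\log d)$ |
| UA | $\Theta(\log d)$ | $\Theta(\log\log^*d)$ |
| SE | $\Theta(\log\log d)$ | $\Theta(\log\log d)$ |
| SA | $\Theta(\log\log d)$ | $(1+o(1))\,\alpha(d)$ |

*Moreover, fix $k\ge2$. In the class SA, if $R-\log\lambda_k(d)\to\infty$ and $R=o(\log\lambda_{k-1}(d))$, then $S\to k$.*

The mechanism is as follows. If $\|g\|^2\le d$, then few coordinates of $g$ are large. A coordinate known to exceed $t$ can therefore be given about $t$ bits in the next message. Those bits give a much better lower estimate of its size, which justifies still more bits. Each message thus advances one level of the Ackermann hierarchy.

Proposition 4 shows that no scheme advances faster. It also shows that the search must be repeated for every new descent direction.

## 4. Discussions

*Quantized SVRG.* The variants marked "+" by Ghadikolaei and Magnússon (2020) quantize both gradients of the inner loop. With identical workers, $K$ epochs of length $T$ use $K$ exact snapshot gradients and $2KT$ quantized messages. Proposition 4 then applies with any $n>K+2KT/(k+1)$ such that $q^n\ge d^{-1/10}$. This holds whatever the step sizes, radii, allocations or master-side memory. The variant that they analyze also sends an unquantized gradient in each inner step, which counts here as an exact message.

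*Block formats.* Suppose that fixed blocks of $\ell$ coordinates are coded jointly, as in shared-exponent formats. Case (a) of Proposition 4 still holds, with $d/\ell$ in place of $d$ (also in the header length) and $\ell R$ in place of $R$. To see this, put the hard function on one coordinate of each block and add $\frac\mu2\|\cdot\|^2$ on the others. So blocks of bounded length cannot make the slowdown bounded either.

*Limitations.* The results are asymptotic, and we report no experiments. Their constants depend on $\kappa$, and $\alpha(d)\le4$ in every practical dimension. We do not determine the complexity for accuracies much finer than $d^{-1/10}$, or its dependence on the number of workers. Workers that choose their own query points, as in Lin et al. (2022), are outside the model.

## 5. Conclusions

For uniform grids in our model, the $\log\sqrt d$ term has the right order if the iteration count must stay near its optimum. Linear convergence needs much less, and one bit per coordinate costs only a factor $\log\log d$. Adaptive allocation lowers this factor to $\log\log^*d$, and non-uniform levels lower it to $\alpha(d)$, which is optimal. A dimension-free rate at a constant number of bits requires leaving the coordinate-wise model.

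## Appendix A. One Coordinate

Throughout, $U=d^{1/100}$. Each condition of Proposition 4 implies $k,R\le\log d$.

Consider a deterministic protocol that adaptively applies $k$ scalar quantizers to a random variable $H$. They must be uniform in the class UA and have at most $R$ bits in the class SE. Let $B$ be the total number of bits used, and let $\bar H$ be the conditional mean of $H$ given the answers.

**Lemma 7.** *For every $\beta>0$ there is $c>0$ such that, under each of the conditions (a)–(d) of Proposition 4, the following holds. There are a finitely supported $H\in[0,U]$ with $\mathbb EH^2=1$ and numbers $\delta,\gamma\ge0$ with $\delta+\gamma kR\le\beta$ such that every protocol satisfies*
$$\mathbb E\bar H^2\le\delta+\gamma\,\mathbb EB. \tag{1}$$

*Proof.* Each case uses an integer $M$, which is large when $c$ is small, and a finite set of positive integers called positions. Position $a$ has a magnitude $u_a\ge M$ and a weight $\nu_a$. The magnitudes at least double from one position to the next. The weights are nonincreasing and sum to one. Let $H=u_a$ with probability $\nu_a/u_a^2$. Otherwise let $H=0$, which we call position 0. Then $\mathbb EH^2=1$, $\mathbb EH\le1/M$ and $\Pr(H=0)\ge1/2$.

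The protocol successively partitions the positions into cells. Call the smallest position of each final cell a *leader*. A final cell $A$ contributes $\mathbb E[H;A]^2/\Pr(A)$ to $\mathbb E\bar H^2$. If its leader is $a\ge1$, then $\mathbb E[H;A]\le2\nu_a/u_a$ and $\Pr(A)\ge\nu_a/u_a^2$, so it contributes at most $4\nu_a$. The cell of 0 contributes at most $2/M^2$. Hence
$$\mathbb E\bar H^2\le4\,\nu(\text{positive leaders})+2/M^2. \tag{2}$$

Since $\mathbb E\bar H^2\le1$, we may assume $\gamma\mathbb EB<1$. Let $B(a)$ be the number of bits used when $H$ is at position $a$. For $\gamma>0$ we then have
$$B(0)\le2/\gamma,\qquad B(a)\le u_a^2/(\gamma\nu_a). \tag{3}$$

*Case (b).* Take $M=\lfloor(\log d)/200\rfloor$, $u_a=M2^a$ and $\nu_a=1/M$ for $1\le a\le M$. There are at most $2^{kR}$ leaders. So (1) holds with $\gamma=0$ and $\delta=5\cdot2^{kR}/M$.

*Case (d).* Use the same $H$. Let $t_1<t_2<\cdots$ be the nonnegative thresholds of a uniform $b$-bit quantizer. Their spacing is at most $t_2$, so
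$$t_2,t_3,\ldots\in[t_2,2^bt_2]. \tag{4}$$
This interval meets at most $b+2$ of the gaps $[u_a,u_{a+1}]$. Allowing for $t_1$ and the gap $[0,u_1]$, there are at most $b+4$ positive leaders. So (1) holds with $\gamma=4/M$ and $\delta=17/M$.

*Case (c).* Take $M=\lfloor(\log^*d)/3\rfloor$, $u_1=M$, $u_{a+1}=2^{u_a^5}$, $\nu_a=1/M$ for $1\le a\le M$, and $\gamma=1/M$. For large $M$ we have $u_{a+1}\le A_1^{\circ2}(u_a)$. Therefore $u_M\le A_2(3M-2)$ and $u_M^{100}\le A_2(3M-1)<d$.

Consider a cell with smallest position $a$, and put $a'=\max(a,1)$. By (3), it is split using $b\le u_{a'}^4$ bits. Number the thresholds that are at least the cell's smallest value as $t_1<t_2<\cdots$. Let $j\ge a'$ be least with $t_2\le u_j$. If there is no such $j$, only $t_1$ splits the cell. Otherwise, by (4), all these thresholds are at most $2^{u_j^4}u_j<2^{u_j^5}$. Thus $t_2,t_3,\dots$ can separate only the pairs $(j-1,j)$ and $(j,j+1)$.

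Every cell therefore has at most four parts, and there are at most $4^k$ leaders. So (1) holds with $\delta=5\cdot4^k/M$.

*Case (a).* Let $G(p)=2^{16^p}$. We define a weighted *block* $(j,p)$ whose positions exceed $p$ and whose last position is $E_j(p)$.

- Block $(1,p)$ has uniform weights on $p+1,\dots,2p$.
- Block $(j+1,p)$ is the equal-weight average of $p$ *parts*. Put $e_0=p$. Part $i$ is the block $(j,G(e_{i-1}))$, and $e_i$ is its last position.

The weight of $a$ is the reciprocal of the product of the parameters $p$ of the nested blocks containing it. These parameters are below $a$, and each is at least the square of the previous one. So in any block $(j,p)$ we have $a^{-2}\le\nu_a\le1/p$. Since $1/G(e_i)\le e_i^{-2}$, induction shows that the weights are nonincreasing.

Next, $E_j(p)\le A_j(5p)$ for $p\ge5$. This is clear for $j=1$. For the induction step, $5G(e)\le A_1^{\circ3}(e)$ for $e\ge5$, so $e_i\le A_j^{\circ4}(e_{i-1})$. Hence $e_p\le A_j^{\circ4p}(p)\le A_j^{\circ5p}(1)=A_{j+1}(5p)$.

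Use block $(k,M)$ with $M=\lfloor(\lambda_k(d)-1)/200\rfloor$, $u_a=2^a$ and $\gamma=4/\log M$. The hundredth power of the largest magnitude is $A_1(200M)$ if $k=1$, and at most $A_k(5M+2)$ if $k\ge2$. Both are below $d$. By (3), $B(0)\le\frac12\log M$ and $B(a)\le8^a$.

Whenever a cell with minimum $a$ is split, call the minima of its other parts *children* of $a$. This makes the leaders a tree with root 0 and depth at most $k$. Children exceed their parent, and $a$ has at most $2^{B(a)}-1$ children. An *entry* of a block is a leader in it whose parent lies outside it.

*Claim.* Suppose a block $(j,p)$ of the construction has $s$ entries, and every descending path of the tree inside it has at most $j$ vertices. Then its leaders have weight at most $(s+1)/p$, measured in the block's own weights.

For $j=1$, every leader of the block is an entry. For a block $(j+1,p)$, at most $s$ parts contain one of its entries, and these parts contribute at most $s/p$.

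Consider any other part $i$, and put $e=e_{i-1}\ge p$. The entries of this part have their parents in earlier parts of the block. So there are at most $e2^{8^e}$ of them, and paths inside the part have at most $j$ vertices. By induction, its leaders have relative weight at most $(e2^{8^e}+1)/G(e)\le1/p$. Averaging over the parts proves the claim.

The entries of block $(k,M)$ are the children of 0, so $s+1\le\sqrt M$. By (2), inequality (1) holds with $\delta=5/\sqrt M$.

In all four cases, the assumed condition gives $\delta+\gamma kR\le\beta$ when $c$ is small. ∎

## Appendix B. One Vector

A gradient can encode an inner product with the unknown vector to unlimited precision. We therefore need a vector version of Lemma 7 that tolerates exact linear measurements.

Let $X\in\mathbb R^d$ have coordinates $X_i=\sigma_iH_i+Z_i/d$. The $H_i$ are copies of $H$, the $\sigma_i$ are random signs, the $Z_i$ are uniform on $[-1,1]$, and all are independent. Then $|X_i|\le2U$, and $X_i$ has density at most $d$.

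**Lemma 8.** *Fix $\rho>0$, and apply Lemma 7 with $\beta=\rho^2/100$. Consider a deterministic protocol with $k$ rounds. In round $t$ it chooses a vector $u_t$ and learns $u_t\cdot X$. It then receives a header of $\lfloor\sqrt d\rfloor$ bits, which may be any function of $X$. It then applies to $X$ scalar quantizers of the class, of rate $R$. Finally it outputs $u$ with $\|u\|\le1$. For $d\ge d_0(\rho)$,*
$$\Pr\big(|u\cdot X|>\rho\sqrt d/4\big)\le\exp(-d^{0.7}).$$

*Proof.* **Step 1: plain protocols.** Call a protocol *plain* if it has no measurements or headers, but may read up to $kR\sqrt d$ coordinates exactly. We show that a plain protocol satisfies
$$\Pr\big(|u\cdot X|>\rho\sqrt d/5\big)\le\exp(-d^{0.8}). \tag{5}$$

Condition on $\sigma$ and $Z$. A quantizer of $X_i$ is then a quantizer of $H_i$ of the same type. Given the history, the $H_i$ are independent, each conditioned to lie in its current cell.

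For a cell $A$, let $\Psi_t(A)$ be the supremum of $\mathbb E[\bar H^2-\gamma B\mid H\in A]$ over one-coordinate protocols with at most $t$ further steps. Then $0\le\Psi_t\le U^2$ and $\Psi_0(A)=\mathbb E[H\mid A]^2$. By Lemma 7, the value of $\Psi_k$ on the initial cell is at most $\delta$. If a $b$-bit quantizer refines $A$ to $A'$, then $\mathbb E\Psi_{t-1}(A')\le\Psi_t(A)+\gamma b$. An exact read raises the value by at most $U^2$.

Reveal the $kd$ answers one at a time and track the sum of these values over the coordinates. The martingale differences are bounded by $U^2$. By Azuma's inequality,
$$\sum_i\bar H_i^2\le\beta d+kR\sqrt d\,U^2+d^{0.95},$$
except with probability $\exp(-d^{0.86}/2k)$.

Given the final history, Hoeffding's inequality yields $|\sum_iu_i\sigma_i(H_i-\bar H_i)|\le d^{0.45}$, except with probability $2\exp(-2d^{0.88})$. Also $|u\cdot Z|/d\le1$. Cauchy–Schwarz now gives $|u\cdot X|\le(\rho/10+o(1))\sqrt d$, which proves (5).

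**Step 2: pivots.** Return to a general protocol. Let $S_t$ be the set of coordinates that are allotted more than $\sqrt d$ bits in some round up to $t$. Then $|S_k|\le kR\sqrt d$. We give the protocol more information by running round $t$ as follows.

1. Measure $u_t\cdot X$ and receive the header. This determines the quantizers and $S_t$.
2. Measure the restrictions of $u_1,\dots,u_t$ to the complement of $S_t$.
3. Read the coordinates in $S_t$ exactly.
4. Receive the quantized values of the other coordinates.

There are at most $2k^2$ measurements. Let $\mathcal W$ be the span of the measured vectors and of the unit vectors $e_i$ of the coordinates read so far. The value $w\cdot X$ is known for every $w\in\mathcal W$. We maintain a set $P$ of coordinates, containing those already read, such that the restriction map $\mathcal W\to\mathbb R^P$ is bijective.

When a vector is measured, subtract from it the element of $\mathcal W$ that agrees with it on $P$. If nothing remains, the measurement is redundant. Otherwise scale the remainder so that an entry of largest modulus equals 1. Call that coordinate a *pivot* and add it to $P$. Record the inner product of the scaled remainder with $X$, which lies in $[-2Ud,2Ud]$.

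After item 2, the space $\mathcal W$ is closed under restriction to $S_t$. Indeed, it is spanned by the $e_i$ with $i\in S_{t-1}$, the vectors $u_1,\dots,u_t$, and their restrictions to the complement of $S_t$.

Let $j\in S_t$ be a pivot, and let $w\in\mathcal W$ agree with $e_j$ on $P$. The part of $w$ outside $S_t$ belongs to $\mathcal W$ and vanishes on $P$, so it is zero. Therefore
$$X_j=w\cdot X-\sum_{i\in S_t\setminus P}w_iX_i. \tag{6}$$
So item 3 only needs to read the coordinates in $S_t\setminus P$. Adding them to $P$ preserves the invariant, and they never become pivots.

**Step 3: guessing the pivot data.** Let $J=(j_1,\dots,j_r)$ be the pivots and let $\ell\in\mathbb R^r$ be the recorded values. Let the *advice* $\omega$ consist of $J$, the headers, and all answers given in item 4 by coordinates in $J$. Since $r\le2k^2$, there are at most $\exp(d^{0.6})$ possible advices.

For each fixed $(\omega,\ell)$, define a plain protocol that never examines $X_J$. It simulates the run, taking measurement values from $\ell$, headers and pivot answers from $\omega$, and exact pivot values from (6). At the first inconsistency with $\omega$ it stops and outputs zero. Otherwise it outputs $u$ with the entries in $J$ set to zero. Call this output $u^{\omega,\ell}$. For the true $(\omega,\ell)$,
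$$|u\cdot X-u^{\omega,\ell}\cdot X|\le2U\sqrt r\le\rho\sqrt d/20 .$$

Fix $\omega$ and the coordinates outside $J$. The $l$-th scaled remainder is determined by these data and $\ell_1,\dots,\ell_{l-1}$. It equals 1 at $j_l$ and vanishes at $j_1,\dots,j_{l-1}$. So, on the set of $X_J$ that produce the advice $\omega$,
$$\ell_l=X_{j_l}+\psi_l(\ell_1,\dots,\ell_{l-1},X_{j_{l+1}},\dots,X_{j_r})$$
for measurable functions $\psi_l$. The map $X_J\mapsto\ell$ is thus the restriction of a composition of shears, which preserves Lebesgue measure by Fubini's theorem.

The vector $X_J$ is independent of the other coordinates and has density at most $d^r$. Hence
$$\Pr\big(|u\cdot X|>\rho\sqrt d/4\big)\le\sum_\omega d^{\,r}\int_{[-2Ud,2Ud]^r}\Pr\big(|u^{\omega,\ell}\cdot X|>\rho\sqrt d/5\big)\,d\ell .$$
By (5), this is at most $\exp(d^{0.6})(4Ud^2)^{2k^2}\exp(-d^{0.8})\le\exp(-d^{0.7})$. ∎

## Appendix C. A Chain That Tolerates Small Correlations

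Let $v_1,\dots,v_n$ be orthonormal vectors in a Euclidean space. Let $P_j$ be the projection onto the orthogonal complement of $v_1,\dots,v_j$.

**Lemma 9.** *For $0<q<q_*$ there is $\rho=\rho(\kappa,q)\in(0,\frac12\sqrt{1-q^2}\,]$ with the following property. There is a $\mu$-strongly convex function $F$ with $L$-Lipschitz gradient and minimizer $x^\star=\sum_{i\le n}q^iv_i$ such that, for each $j\le n$, the condition*
$$|v_i\cdot y|\le\rho\|P_jy\|\quad\text{for all }i\ge j \tag{7}$$
*implies*
$$\nabla F(y)=c_0y+\sum_{i\le j}c_iv_i,\qquad(c_0,\dots,c_j)=\Gamma_j(v_1\cdot y,\dots,v_j\cdot y,\|y\|). \tag{8}$$
*The Borel maps $\Gamma_j$ do not depend on the vectors $v_i$.*

*Proof.* Write $x_i=v_i\cdot x$. Put $m=\mu L/(L-\mu)$ and $\Lambda=L+m$, so that $m/\Lambda=1/\kappa$. Set
$$a=q\sqrt{m\Lambda},\qquad b=\frac{\rho}{1-q}\Big(3a+\frac m{1-q}\Big),\qquad h=\frac{b^2}{2\Lambda}+\frac{a(m+a)}{\Lambda(1-q^2)}.$$
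For $l\le n$, define
$$K_l=\{p:\ \|p\|\le bq^l,\ \ p_i=0\ (i\le l),\ \ |p_i|\le\rho bq^l\ (l<i\le n)\},$$
$$W_l(x)=\max_{p\in K_l}\Big(p\cdot x-\frac{\|p\|^2}{2\Lambda}\Big),\qquad \varphi_l(x)=hq^{2l}-m\sum_{i\le l}q^ix_i-aq^lx_l+W_l(x).$$
Also let $\varphi_{n+1}(x)=-m\,x^\star\cdot x$. Finally, set
$$F_0(x)=\frac m2\|x\|^2+\max_{l\le n+1}\varphi_l(x),\qquad F(y)=\min_x\Big(F_0(x)+\frac L2\|x-y\|^2\Big).$$
The conjugate of $F$ is $F_0^*+\|\cdot\|^2/(2L)$, and $1/m+1/L=1/\mu$. So $F$ has the required smoothness and strong convexity.

*The minimizer.* For $l\le n$ we have $W_l(x^\star)\le\rho bq^{2l}/(1-q)$. Hence
$$\varphi_l(x^\star)-\varphi_{n+1}(x^\star)\le q^{2l}\Big[h-a+\frac{mq^2}{1-q^2}+\frac{\rho b}{1-q}\Big].$$
At $\rho=0$ the bracket equals $a[(q+\kappa^{-1/2})^2-1]/(1-q^2)$, which is negative. Choose $\rho>0$ so small that it stays negative. Then $F_0\ge\frac m2\|\cdot\|^2+\varphi_{n+1}$, with equality at $x^\star$. The right side is minimized at $x^\star$, so $x^\star$ minimizes $F_0$ and $F$.

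*A truncated function.* Define $F^j$ like $F$, but keep only the pieces $l\le j$ and drop the constraints on $p_i$ for $i>j$. This function depends only on $v_1\cdot y,\dots,v_j\cdot y$ and $\|y\|$, so its gradient has the form (8). It remains to show that $\nabla F(y)=\nabla F^j(y)$ under (7).

Let $x$ attain the minimum defining $F^j(y)$. Let $p^{(l)}$ attain the maximum in the truncated $W_l$ at $x$. For some probability vector $\theta$ supported on the active pieces,
$$\Lambda x+\sum_{l\le j}\theta_lp^{(l)}=Ly+\sum_{l\le j}\theta_l\Big(m\sum_{i\le l}q^iv_i+aq^lv_l\Big). \tag{9}$$
Introduce a multiplier for the ball constraint. It shows that $p^{(l)}$ is obtained from $\gamma_lx$, for some $\gamma_l\in(0,\Lambda]$, by clipping the first $j$ coordinates to their allowed symmetric intervals.

Put $e=\|P_jx\|$. Applying $P_j$ to (9) shows that $P_jx$ is a positive multiple of $P_jy$, and that $e\ge L\|P_jy\|/(2\Lambda)$. By (7), $|x_i|\le\rho e$ for $i>j$. Hence $|p^{(l)}_i|\le\rho\|p^{(l)}\|\le\rho bq^l$ for $i>j$, so $p^{(l)}\in K_l$. The truncated and original pieces $l\le j$ therefore have the same values and gradients at $x$.

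If $x_j>0$, then every $p^{(l)}_j\ge0$. So the $j$-th coordinate of (9) gives, for either sign of $x_j$,
$$x_j\le2\rho e+(m+a)q^j/\Lambda. \tag{10}$$

Let $D(s)=\max_{0\le t\le s}\big(te-t^2/(2\Lambda)\big)$, so that $D'(s)\ge e-s/\Lambda$. We have $W_j(x)=D(bq^j)$, and $W_l(x)\le D(bq^{j+1})$ for $j<l\le n$. Together with (10), this gives, for every $l>j$ including $l=n+1$,
$$\begin{aligned}\varphi_j(x)-\varphi_l(x)\ \ge\ {}&h(1-q^2)q^{2j}-\rho eq^j\Big(a+\frac m{1-q}\Big)-aq^j\Big(2\rho e+\frac{(m+a)q^j}\Lambda\Big)\\&+b(1-q)q^je-\frac{b^2(1-q^2)q^{2j}}{2\Lambda}.\end{aligned}$$
The right side is zero by the choice of $b$ and $h$. So no omitted piece exceeds the maximum of the retained ones, and (9) is also the optimality condition for $F(y)$. Both gradients equal $L(y-x)$. ∎

## Appendix D. Proof of Proposition 4

Take $\rho$ from Lemma 9 and $X$ from Lemma 8. Note that $n=O(\log d)$. We may allow $\|w^\star\|$ to be bounded by any constant $r(q)$, since replacing $f$ by $f(r\,\cdot)/r^2$ changes only $c$. Fix the algorithm's seed.

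*The instance.* Put $\eta=d^{-1/4}$. Let $v_1,\dots,v_n$ be independent copies of $X$, scaled so that $\mathbb E\|v_j\|^2=1-2\eta$. The scaling factor is at most $d^{-1/2}$. Let $V$ be the matrix with these columns. Hoeffding's inequality, applied to each entry, gives with probability $1-o(1)$
$$\|V^{\mathsf T}V-(1-2\eta)I\|\le\eta. \tag{11}$$

On this event, append to $v_j$ the $j$-th column of $(I-V^{\mathsf T}V)^{1/2}$. This yields orthonormal vectors in $\mathbb R^{d+n}$. Build $F$ from them by Lemma 9, and set $f(y)=F(y,0)$. We identify $y$ with $(y,0)$. If (11) fails, take any admissible $f$.

The function $f$ is $\mu$-strongly convex with $L$-Lipschitz gradient. Under (7), its gradient is given by (8) with the original vectors $v_i\in\mathbb R^d$.

The point $x^\star$ is within $\sqrt{3\eta}\,\|x^\star\|$ of $\mathbb R^d\times\{0\}$. Comparing the values of $F$ at $w^\star$ and at the projection of $x^\star$ gives
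$$\|w^\star-x^\star\|\le\sqrt{3\kappa\eta}\,\|x^\star\|=O(d^{-1/8}). \tag{12}$$

*An ideal run.* Divide the rounds into phases. A phase ends after an exact message or after $k+1$ quantized messages, whichever comes first. Regard $\hat w$ as a final query. Then every query lies in a phase $j\le n$, and at most $k$ messages, all quantized, precede it in that phase.

In the *ideal run*, the worker uses the right side of (8), with index $j$, as the gradient at every query of phase $j$. We extend $\Gamma_j$ by zero outside its domain, so this run is defined for all $V$. Its first $j$ phases depend only on $v_1,\dots,v_j$.

Fix $v_1,\dots,v_{j-1}$. Once the inner products $v_j\cdot y$ for the queries of phase $j$ are revealed, every vector $z$ is a known vector plus a known multiple of $v_j$. Affine substitutions preserve our classes of quantizers. So the first $k$ rounds of phase $j$ form a protocol as in Lemma 8.

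For a query $y$ in phase $j$, put $y'=y-\sum_{i<j}(v_i\cdot y)v_i$. Lemma 8 applies to the direction of $y'$. For $i>j$, the vector $v_i$ is independent of $y$, so Hoeffding's inequality applies to $v_i\cdot y$. There are at most $n(k+1)$ queries. With probability $1-o(1)$, all of them therefore satisfy
$$|v_j\cdot y'|\le\frac\rho4\|y'\|,\qquad|v_i\cdot y|\le\eta\|y\|\quad(i>j). \tag{13}$$

*The two runs agree.* Assume (11) and (13), and put $s_i=\|P_iy\|$, computed in $\mathbb R^{d+n}$. Then $s_i^2\ge\|y\|^2-\|V^{\mathsf T}y\|^2\ge\eta\|y\|^2$. Also $\|y'\|\le s_{j-1}$, because $y'$ consists of the first $d$ coordinates of $P_{j-1}y$.

By (11), $|v_j\cdot(y-y')|\le\eta\|y\|$. For large $d$, it follows that
$$|v_j\cdot y|\le(\rho/4+\sqrt\eta)\,s_{j-1}\le\rho s_{j-1}/2 .$$
Since $s_j^2=s_{j-1}^2-(v_j\cdot y)^2$, we get $s_{j-1}\le2s_j$ and $|v_j\cdot y|\le\rho s_j$. For $i>j$ we have $|v_i\cdot y|\le\sqrt\eta\,s_j\le\rho s_j$. Thus every ideal query satisfies (7). By induction on the rounds, the true run equals the ideal run.

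*The output.* Let $\hat w$ lie in phase $j$, and put $\Delta=\|\hat w-x^\star\|$. By (7),
$$q^j-\Delta\le v_j\cdot\hat w\le\rho\big(\Delta+q^j/\sqrt{1-q^2}\,\big)\le\Delta/2+q^j/2 .$$
So $\Delta\ge q^n/3$. By (12) and $q^n\ge d^{-1/10}$, we get $\|\hat w-w^\star\|\ge q^n/4$ for large $d$.

The failure probability is $o(1)$, uniformly in the algorithm and its seed. Averaging over $V$ gives a single function $f$ as required. ∎

## Appendix E. Proof of Proposition 5

*Reduction to coding one vector.* We use the triple momentum method of Van Scoy et al. (2018). Its query points and output equal the starting point $w_0$ plus fixed linear combinations of earlier gradients. After $n$ exact gradients its error is at most $C_\kappa q_*^n\|w_0-w^\star\|$, where $C_\kappa$ depends only on $\kappa$. Choose $n_0$ with $C_\kappa q_*^{n_0}\le q^{n_0}/2$.

Suppose that $\|w_0-w^\star\|\le r$, and that each of the $n_0$ gradients is perturbed by at most $\xi Lr$, where $\xi\le1$. By Lipschitz continuity and induction on the steps, there is $C'=C'(\kappa,n_0)$ such that the true gradients have norm at most $C'Lr$ and the output moves by at most $C'\xi r$.

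Take $\xi$ with $C'\xi\le q^{n_0}/2$, and restart every $n_0$ steps with $r$ replaced by $q^{n_0}r$. The error after $n$ steps is then $O(q^n)$.

After rescaling, it suffices to solve the following problem with $k$ messages. Given that $\|g\|^2\le d$, learn every $g_i$ to within $\delta\max(1,|g_i|)$, where $\delta=\delta(\kappa,q)\in(0,1)$. The total error is then at most $\delta\sqrt{2d}$.

Call $g_i$ *located* if it is known to lie in an interval of length at most $2\max(1,|g_i|)$. Then $D=\lceil\log(1/\delta)\rceil$ bisections finish it. We also use $\sum_i\max(1,|g_i|)\le2d$.

*One message.* For (d), use a uniform grid on $[-\sqrt d,\sqrt d]$. For (a) with $k=1$, use thresholds with spacing $\delta$ in $[-1,1]$ and with ratio $1+\delta$ outside it. This needs $O(\lambda_1(d)/\delta)$ cells.

*Cases (a) and (a′).* Let $k\ge2$. The first message uses the thresholds $\pm A_k(s)$ for $0\le s<\lambda_k(d)$, so it has $2\lambda_k(d)+1$ cells. It either locates $g_i$ in $(-1,1)$, or gives its sign and an integer $t$ with $|g_i|\in[t,A_{k-1}(t))$.

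Suppose that $|g_i|\in[t,A_j(t))$ with $j\ge2$. Since $A_j(t)\le A_{j-1}^{\circ t}(t)$, at most $t$ intervals of the form $[t',A_{j-1}(t'))$ cover this range. One message with at most $t$ bits selects one of them. When $j=1$, a uniform $t$-bit quantizer on $[t,2^t)$ locates $g_i$.

Thus $k$ messages locate every coordinate. Each message after the first spends at most $\max(1,|g_i|)$ bits on coordinate $i$, hence at most $2d$ bits in total. Adding $D$ bits per coordinate to the last message proves (a).

For (a′), run this scheme with $\alpha(d)$ in place of $k$. The first message then has at most seven cells. Send the $D$ bisections as separate messages.

*Cases (b) and (c).* First send the signs. Then use one-threshold messages for a binary search among the cells $[0,1)$ and $[A_j(s),A_j(s+1))$, where $0\le s<\lambda_j(d)$. This takes $\lceil\log(\lambda_j(d)+1)\rceil$ messages.

For $j=1$, every coordinate is now located, which gives (b). For $j=2$, one further uniform message with $t$ bits on $[t,2^t)$ locates every coordinate, which gives (c). Both schemes end with $D$ bisections. ∎

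## Appendix F. Proof of Corollary 6

Suppose a condition of Proposition 4 holds for some $q<q_*$. Applying it with the largest $n$ such that $cq^n>\varepsilon$ gives $T^*\ge(k+1)n$. Hence
$$S\ge(1-o(1))(k+1)\,\frac{\ln q_*}{\ln q}.$$
Similarly, a condition of Proposition 5 for some $q>q_*$ gives $S\le(1+o(1))\,k\ln q_*/\ln q$. In both bounds, $q$ may be fixed arbitrarily close to $q_*$.

The middle column follows from cases (a) and (d) of both propositions with $k=1$. The first three entries of the last column follow from cases (b) and (c). The final assertion follows from case (a) of Proposition 4 with $k-1$ and case (a) of Proposition 5 with $k$.

For the remaining entry, put $k=\alpha(d)-3$. Then
$$d>A_{k+2}(3)=A_k\big(A_{k+1}(3)\big),$$
so $\lambda_k(d)>A_{k+1}(3)$. Since $A_{k+1}(3)\ge2^{A_k(3)}$ for $k\ge2$, we have $\log\lambda_k(d)/k\to\infty$. So condition (a) of Proposition 4 holds for every fixed $R$ once $d$ is large. Case (a′) of Proposition 5 gives the matching upper bound. ∎
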